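# The Cost of Sparse Activation in Incremental Feature Dependency Discovery for Pairwise Transition Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Feature Dependency Discovery (iFDD) learns a transition model by adding conjunctions of features, and keeps each update cheap by activating only a greedily chosen subset of them. We ask how many features this sparse activation rule requires when the uncertainty has only pairwise dependencies. With $d$ state variables of $q$ values each, $O(q^2d^2)$ ordinary conjunctions represent such a model exactly. We prove that under sparse activation, for every fixed $q\ge7$, a generic pairwise model requires $(1-o(1))q^d$ features, as many as a lookup table. We also determine the order of the best approximation. For a random pairwise model with $q\ge3$, the smallest relative squared error attainable with $q^{\delta d}$ features is $\Theta(1/d)$ for every $0<\delta<c_q$, where $c_q>1-3/q$ is explicit. Consequently iFDD needs exponentially many samples to reach an accuracy that gradient descent on pair features reaches with polynomially many.

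## 1 Introduction

Planning for a team of autonomous vehicles requires estimates of failure probabilities that depend on the joint state of the team. The joint state space is usually too large for one parameter per state. Ure, Geramifard, Chowdhary and How [15] therefore estimate these probabilities by stochastic gradient descent (SGD) on a representation grown by iFDD [8]. The representation starts with one feature for each value of each state variable, and conjunctions are added where errors persist. When a conjunction is active, it switches off the features from which it was built. This *sparse activation* property enters both their convergence argument and their account of the time complexity.

As an example, suppose that each of $d$ vehicles is in one of $q$ modes. At each step a random pair of vehicles exchanges a message, which is lost with a probability that depends on the pair and on their two modes. The overall loss probability is a linear combination of conjunctions of two initial features. These are the first candidates that iFDD examines, so the model appears ideally suited to the method. Under sparse activation, however, a variable that has been used by one conjunction is unavailable to the others.

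This paper asks whether such a model has *any* small iFDD representation. The answer is not immediate, because the activation rule itself computes: the fact that one feature is active reveals that others were not. We show that this effect is strong enough to approximate the model to a relative error of order $1/d$, and that no better order is possible over an exponentially wide range of sizes. Exact representation requires essentially one feature per state. The lower bounds hold for every choice of features and weights, so they apply to every discovery criterion.

## 2 Related Work

### 2.1 Feature Dependency Discovery

Geramifard et al. [8] introduced iFDD for value functions, with guarantees on asymptotic convergence and on the cost of each step. Ure et al. [15] carried the method over to transition models. Their theorem concerns the limit of the estimate, and their evidence for compactness is experimental. The error-reduction rates for Batch-iFDD [9] are proved for ordinary conjunctions, which do not switch each other off. We know of no earlier bound on the loss of expressive power caused by sparse activation.

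### 2.2 Factored and Sparsified Representations

Sums of functions with small overlapping scopes are the standard approximation architecture for factored MDPs [10]. Pairwise models are the simplest case with interactions. Dasgupta and Tosh [5] showed that the choice of sparsification rule can change the approximation rate of a linear model. Their features are random projections of continuous inputs, whereas our bounds allow the features to be designed for the target.

### 2.3 Decision Lists

The first feature activated in a state is selected by a decision list; see [11] for approximation results on that model. O'Donnell and Wimmer [13], building on Talagrand's random formulas [14], approximated majority by a subexponential number of random conjunctions. Our upper bound extends that idea to real-valued quadratic functions. It uses two standard devices, Gaussian linearization of a quadratic form (as in [3]) and the Gumbel-max identity [12].

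### 2.4 Additive Bases and Partition Arguments

Erdős and Newman [6] studied how small a set can be if its pairwise sums cover a given set. Lemma 3 follows the path-counting method that Alon, Bukh and Sudakov [1] used for that problem, with a matrix rank argument in place of their Diophantine estimate. Using a larger alphabet to pay for an input-dependent partition of the variables is familiar from branching program lower bounds [4].

## 3 Problem Definition

As in [15], the transition model of an MDP depends on an unknown mapping $p:\mathcal S\to[0,1]$. A visit to $s$ reveals a Bernoulli variable $\zeta$ with mean $p(s)$. We take $\mathcal S=\{1,\dots,q\}^d$ with $q,d\ge2$, and use the initial features of [15, Eq. 10], namely the indicators of the events $s_i=a$.

We call the pair $(i,a)$ an *atom*. A *partial state* is a set of atoms with distinct coordinates, and its *support* is the set of those coordinates. A state is a partial state of size $d$, and a conjunction $g$ holds in $s$ when $g\subseteq s$. We also identify partial states with their indicator vectors in $\{0,1\}^{qd}$. We write $s_{-j}$ for $s$ with coordinate $j$ deleted, and $s^{j\to b}$ for $s$ with that coordinate changed to $b$. Two states are *adjacent* if they differ in exactly one coordinate.

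### 3.1 Sparse Activation

A *representation* $\mathcal D$ is a list of distinct nonempty partial states, called features, that includes every single atom. It is sorted by decreasing size, with ties in any fixed order.

Given a partial state $y$, mark all its atoms as uncovered and scan the list. Whenever a feature consists entirely of uncovered atoms of $y$, activate it and mark those atoms as covered. The resulting sequence $\mathsf A(y)$ of active features partitions $y$. Weights $\theta$ define the function

$$F(y)=\sum_{g\in\mathsf A(y)}\theta_g. \tag{1}$$

The restrictions of these functions to $\mathcal S$ form the space $\mathrm{span}(\mathcal D)$. It contains the constants, as the weights $\theta_g=|g|/d$ show.

The rule is invoked but not spelled out in [15]. We use the disjoint form of the greedy rule of [8], as implemented in RLPy [7]. Section 6.3 treats the form in which active features may overlap.

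### 3.2 Pairwise Uncertainties

Let $G$ be a graph on the $d$ coordinates with $M\ge1$ edges. It is complete unless stated otherwise. A *pairwise uncertainty* has the form

$$p(s)=\frac1M\sum_{\{i,j\}\in G}w_{ij}(s_i,s_j),\qquad w_{ij}(a,b)=w_{ji}(b,a)\in[0,1]. \tag{2}$$

It is *generic* if its $Mq^2$ table entries are linearly independent over the rationals. It is *random* if they are independent and uniform on $[0,1]$. A random uncertainty is generic with probability one.

Since the span contains the constants, we may work with $f=M(p-\frac12)$ in place of $p$. Then $f(s)=\frac12s^\top Ws$, where the symmetric matrix $W$ has entries $w_{ij}(a,b)-\frac12$ for $\{i,j\}\in G$ and zeros elsewhere.

The *relative error* of an estimate $\hat p$ is $\mathbb E(p-\hat p)^2/\mathrm{Var}(p)$ under the uniform distribution on $\mathcal S$. The best constant estimate thus has relative error one. Let $\mathcal E(n)$ be the least relative error over all representations with at most $n$ features and all weights.

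### 3.3 Overview of the Results

Asymptotic statements refer to $d\to\infty$ with $q$ fixed, and constants may depend on $q$ and on the exponent $\delta$ below. "With high probability" means with probability tending to one over the random tables. Define

$$\rho(\beta)=\beta+\frac{-\beta\ln\beta-(1-\beta)\ln(1-\beta)}{\ln q},\qquad c_q=1-\rho(1/q). \tag{3}$$

For $q\ge3$ we have $c_q\ge1-2/q-1/(q\ln q)>1-3/q\ge0$. For instance, $c_3\approx0.09$, $c_{10}\approx0.76$ and $c_{100}\approx0.98$. Table 1 summarizes the results.

**Table 1.** Cost of a random pairwise uncertainty, for any fixed $0<\delta<c_q$.

| | Ordinary pair conjunctions | Sparse activation |
|---|---|---|
| Features for exactness ($q\ge7$) | $O(d^2)$ | $(1\pm o(1))q^d$ |
| Best relative error with at most $q^{\delta d}$ features ($q\ge3$) | $0$ | $\Theta(1/d)$ |
| Samples for relative error $O(1/d^2)$ ($q\ge3$) | at most $d^8$ | more than $q^{\delta d}$ |

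## 4 An Approximation Method

This section constructs the representation used for the upper bound. Assume $W\neq0$, let $\|W\|$ be its spectral norm, and fix an integer $r$ with $4\le r\le d/2$. Put

$$\sigma=\frac r{6qd},\qquad\lambda=\frac{\sigma^2}{\|W\|},\qquad K=\lceil\sigma^2d/2\rceil .$$

### 4.1 Scoring Short Conjunctions

The matrix $\Lambda=\lambda(W+\|W\|I)$ is positive semidefinite. Its diagonal entries equal $\sigma^2$ and its norm is at most $2\sigma^2$. Let $h\sim N(0,\Lambda)$ and $\nu_i=\min_ae^{h_{ia}}$. For every partial state $g$, including the empty one, define

$$\mu(g)=\mathbb E\Big[\prod_{(i,a)\in g}(e^{h_{ia}}-\nu_i)\prod_{i\notin\mathrm{supp}(g)}\nu_i\Big]\ge0. \tag{4}$$

Let $\mathcal G$ be the set of $g$ with $|g|\le r$ and $\mu(g)>0$. It contains the empty set. Give each $g\in\mathcal G$ the score

$$v(g)=\ln\mu(g)-\sigma^2d/2+\gamma_g,$$

where the $\gamma_g$ are independent standard Gumbel variables. Section 5.4 shows that the largest score among the conjunctions holding in $s$ is typically close to $\lambda f(s)$.

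### 4.2 Computing a Maximum by Sparse Activation

The activation rule prefers larger features, so we encode scores as sizes. Let $\ell(g)$ be the integer in $[-K,K]$ nearest to $v(g)$, with ties rounded up. The representation has two kinds of features.

- The *short* features are all nonempty partial states of size at most $r$. They have weight zero.
- The *long* features are the partial states $y$ that involve coordinate 1 and contain some $g\in\mathcal G$ with $|y|=r+1+K+\ell(g)$. Such a feature has weight $(|y|-r-1-K)/\lambda$.

Since $\sigma^2d\le r/288$, a long feature has size between $r+1$ and $r+1+2K\le2r$. In particular it is the conjunction of two short features.

Every $g\in\mathcal G$ contained in a state $s$ extends, within $s$, to a long feature of the prescribed size. The first feature activated in $s$ is a largest one contained in $s$. It covers coordinate 1 and so excludes all other long features. Hence, however ties are ordered,

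$$F(s)=\frac1\lambda\max_{g\in\mathcal G,\ g\subseteq s}\ell(g). \tag{5}$$

## 5 Theoretical Analysis

We first treat exact representation, then prove matching bounds on the approximation error, and finally derive the consequence for learning.

### 5.1 Preliminaries

For $\beta\le1/2$, the entropy bound on binomial sums shows that at most $q^{\rho(\beta)d}$ partial states have size at most $\beta d$. The function $\rho$ is continuous and tends to zero at zero.

Genericity is used through the following property, obtained by comparing the coefficients of each table entry.

> **(G)** Suppose $\sum_tc_tf(x_t)=0$ for states $x_t$ and integers $c_t$ that sum to zero. Then for any two atoms whose coordinates are joined in $G$, the coefficients $c_t$ of the states containing both atoms also sum to zero.

The first lemma contains everything that Theorems 1 and 2 need about the activation rule.

**Lemma 1.** *Let $\mathsf A(s)=(g_1,\dots,g_\kappa)$ and $y\subseteq s$.*

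*(a) If $y$ is a union of some of the $g_t$, then $\mathsf A(y)$ consists of exactly those features. Hence $F(s)=F(y)+F(s\setminus y)$.*

*(b) If $y\supseteq g_1\cup\dots\cup g_t$, then $\mathsf A(y)$ begins with $g_1,\dots,g_t$.*

*Proof.* Run the scans for $s$ and $y$ together, with uncovered sets $U$ and $U'$. We show by induction that $U'=U\cap y$. A feature not contained in $U$ is skipped by both scans. A feature contained in $U$ is one of $g_1,\dots,g_\kappa$. In case (a), it either lies in $y$ and is activated by both scans, or is disjoint from $y$ and changes neither $U'$ nor $U\cap y$. In case (b), the first alternative holds up to and including $g_t$. □

**Lemma 2.** *For a random pairwise uncertainty, with high probability, $\|W\|=O(\sqrt d)$, $\mathrm{Var}(f)=\Theta(d^2)$, and the mean of $(f(s)-f(s'))^2$ over adjacent pairs is $O(d)$.*

*Proof.* A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by one has norm $O(\sqrt n)$ with probability tending to one [16, Section 4.4]. This gives the first claim.

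For a uniform state write $s=z+\xi$ with $z=\mathbb Es$. The blocks $\xi_1,\dots,\xi_d$ are independent and centered, and

$$f(s)=\text{const}+z^\top W\xi+\sum_{i<j}\xi_i^\top W_{ij}\xi_j,$$

where the terms are uncorrelated. The linear term has variance at most $\|W\|^2d$. The variances of the $M$ quadratic terms are bounded, independent and identically distributed functions of the tables, with positive mean. Their sum is $\Theta(d^2)$ with high probability by Chebyshev's inequality.

Finally, $f(s)-f(s^{j\to b})=(Ws)_{(j,s_j)}-(Ws)_{(j,b)}$. The mean square of this difference over $j$ and $b\ne s_j$ is at most $2\|Ws\|^2/d\le2\|W\|^2$. □

### 5.2 Size of Exact Representations

By Lemma 1, an exact representation writes $f(s)$ as a sum of two terms whenever $s$ has more than one active feature. The next lemma shows that such terms can rarely be reused. Put $k=\lceil\sqrt d\rceil$ and $B=2^{k+1}q^{k/2}$.

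**Lemma 3.** *Let $p$ be generic and let $F$ be any real function on partial states. Join two nonempty partial states $u,v$ if their supports are complementary and $f(u\cup v)=F(u)+F(v)$. Then any $n$ vertices of this graph span at most $Bn$ edges.*

*Proof.* It suffices to show that every nonempty subgraph has minimum degree $\Delta\le B$, since vertices of minimum degree can then be deleted one at a time. We may assume $\Delta>2^k$. We use the fact that an affine space of dimension at most $k$ contains at most $2^k$ binary vectors, because its points are determined by some $k$ coordinates.

Fix a vertex $u_0$ of the subgraph. Consider walks $u_0,v_1,u_1,\dots,v_k,u_k$ in which $u_0,\dots,u_k$ are linearly independent, and so are $v_1,\dots,v_k$. Each step excludes at most $2^k$ neighbors, so there are at least $(\Delta-2^k)^{2k}$ such walks. All the $u_t$ have the support of $u_0$, and all the $v_t$ have the complementary support. Each walk satisfies

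$$F(u_k)-F(u_0)=\sum_{t=1}^k\big[f(u_t\cup v_t)-f(u_{t-1}\cup v_t)\big].$$

Subtract this identity for two walks with the same endpoint and apply (G). It follows that the endpoint determines the matrix

$$Q=\sum_{t=1}^k(u_t-u_{t-1})v_t^\top .$$

By linear independence, $Q$ has rank $k$. Its column space is spanned by the vectors $u_t-u_{t-1}$, and its row space by the $v_t$. Thus $Q$ confines each $u_t$ and each $v_t$ to an affine space of dimension $k$, and at most $2^{2k^2}$ walks share an endpoint.

There are at most $q^d$ endpoints, so $(\Delta-2^k)^{2k}\le q^d2^{2k^2}$. This gives $\Delta\le2^k+2^kq^{d/(2k)}\le B$. □

**Theorem 1.** *If $p$ is a generic pairwise uncertainty and $p\in\mathrm{span}(\mathcal D)$, then*

$$|\mathcal D|\ge\Big(1-(B+1)\Big(\frac{27}{4q}\Big)^{d/3}\Big)|\mathcal S|.$$

*In particular, $|\mathcal D|\ge(1-e^{-\Omega(d)})|\mathcal S|$ for every $q\ge7$.*

*Proof.* Choose weights with $F=f$ on $\mathcal S$, and put $N=(27q^2/4)^{d/3}$. For $0<z\le1$,

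$$\sum_{t\le2d/3}\binom dtq^t\le z^{-2d/3}(1+qz)^d,\qquad\sum_{t\le d/3}\binom dtq^{2t}\le z^{-d/3}(1+q^2z)^d. \tag{6}$$

Taking $z=2/q$ in the first bound and $z=1/(2q^2)$ in the second shows that both sums are at most $N$. Call a feature *large* if its size exceeds $2d/3$. We distinguish three kinds of states.

- *No large feature is active.* Some union $u$ of active features then has size in $[d/3,2d/3]$. Indeed, either one active feature has such a size, or all have size below $d/3$ and we accumulate them until the size reaches $d/3$. By Lemma 1, $u$ and $s\setminus u$ are joined in the graph of Lemma 3. Both have size at most $2d/3$, and the edge determines $s$. So there are at most $BN$ such states.

- *A large feature $g$ is active, and is also active in another state.* Write the two states as $g\cup y$ and $g\cup y'$. Here $y\ne y'$ have the same support, of size below $d/3$. By Lemma 1,
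$$f(g\cup y)-f(g\cup y')=F(y)-F(y').$$
Suppose the same pair $(y,y')$ arises from a feature $\tilde g\ne g$, and subtract the two identities. An atom of $g\setminus\tilde g$ and an atom of $y\setminus y'$ occur together in exactly one of the four states, which contradicts (G). So $(y,y')$ determines the state, and by (6) there are at most $N$ such states.

- *A large feature is active here and in no other state.* There are at most $|\mathcal D|$ such states.

Hence $|\mathcal S|\le(B+1)N+|\mathcal D|$. The last claim follows from $B=e^{O(\sqrt d)}$. □

The bound is asymptotically attained by listing all states and all atoms.

### 5.3 A Floor on the Approximation Error

Theorem 1 relies on exact identities, so approximation needs a different argument. We show that the predicted effect of changing one variable often depends only on the last few active features, whereas the true effects nearly determine the whole state.

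Fix $q\ge3$ and $0<\delta<c_q$. Choose $\varepsilon>0$ so small that $\beta=1/q+4\varepsilon$ satisfies

$$\beta\le1/2,\qquad\delta+\rho(\beta)+2\rho(\varepsilon)<1. \tag{7}$$

Given $\mathsf A(s)=(g_1,\dots,g_\kappa)$, let $t$ be the largest index for which $R(s)=g_t\cup\dots\cup g_\kappa$ has more than $\beta d$ atoms. We call $R(s)$ the *tail* of $s$, and the possibly empty sequence $(g_1,\dots,g_{t-1})$ its *head*. A tail consists of one feature and at most $\beta d$ further atoms, so there are at most $|\mathcal D|q^{\rho(\beta)d}$ tails.

A coordinate $j$ in the support of $R=R(s)$ is *free* at $s$ if, for some $b\ne s_j$, the sequence $\mathsf A(s^{j\to b})$ begins with the head of $s$. Fix one such value $b=b(s,j)$. Lemma 1(a), applied to both states, gives

$$F(s)-F(s^{j\to b})=F(R)-F(R^{j\to b}). \tag{8}$$

**Lemma 4.** *In every representation there are at least $4\varepsilon d|\mathcal S|$ pairs $(s,j)$ with $j$ free at $s$.*

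*Proof.* Fix $j$ and a partial state $y$ on the other $d-1$ coordinates. Consider the states $s\supseteq y$ whose tail involves $j$. The head of each lies in $y$, so by Lemma 1(b) it is an initial segment of $\mathsf A(y)$. If there are any such states, choose one, $s^*$, with a longest head. The heads of all the others are initial segments of $\mathsf A(s^*)$, so $j$ is free at each of them.

Thus at most one pair is lost for each of the $dq^{d-1}$ choices of $(j,y)$. The number of free pairs is at least $\sum_s|R(s)|-dq^{d-1}\ge(\beta-1/q)d|\mathcal S|$. □

Write $\partial_{j,b}f(s)=f(s)-f(s^{j\to b})$ and $m=\lfloor\varepsilon d\rfloor$.

**Lemma 5.** *There is a constant $\eta>0$ such that a random pairwise uncertainty has the following property with high probability. Suppose $s$ and $\tilde s$ agree on a set $J$ of $m$ coordinates, and for some values $b_j\ne s_j$,*

$$|\partial_{j,b_j}f(s)-\partial_{j,b_j}f(\tilde s)|\le2\eta\sqrt d\quad\text{for all }j\in J. \tag{9}$$

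*Then $s$ and $\tilde s$ differ in at most $\varepsilon d$ coordinates.*

*Proof.* Fix $s,\tilde s,J,(b_j)$ for which the set $I$ of differing coordinates has more than $\varepsilon d$ elements. The difference in (9) equals

$$\sum_{i\in I}\big[w_{ij}(s_i,s_j)-w_{ij}(s_i,b_j)-w_{ij}(\tilde s_i,s_j)+w_{ij}(\tilde s_i,b_j)\big].$$

This is a signed sum of $4|I|$ distinct table entries. Since $I$ and $J$ are disjoint, different $j\in J$ use disjoint sets of entries, so these $m$ sums are independent.

By Ball's theorem [2], a sum $\sum_ta_tU_t$ of independent uniform variables on $[0,1]$ has density at most $\sqrt2/\|a\|_2$. So (9) has probability at most $(4\eta/\sqrt{2\varepsilon})^m$. Choose $\eta$ with $4\eta/\sqrt{2\varepsilon}=q^{-10/\varepsilon}$. For large $d$ we have $m\ge\varepsilon d/2$, and the probability is at most $q^{-5d}$. A union bound over at most $q^{2d}(q+1)^d\le q^{4d}$ choices completes the proof. □

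**Theorem 2.** *Let $q\ge3$ and $0<\delta<c_q$. There is $c>0$ such that, with high probability over a random pairwise $p$, the following hold for every $\mathcal D$ with $|\mathcal D|\le|\mathcal S|^\delta$ and every $\hat p\in\mathrm{span}(\mathcal D)$.*

*(a) On at least a fraction $c$ of adjacent pairs, $\hat p(s)-\hat p(s')$ differs from $p(s)-p(s')$ by at least $c$ times the root mean square of the latter.*

*(b) The relative error of $\hat p$ is at least $c/d$.*

*Proof.* Assume the conclusions of Lemmas 2 and 5, which do not involve $\mathcal D$. Choose weights with $F=M(\hat p-\frac12)$ on $\mathcal S$, and let $\psi=f-F$. Call a free pair $(s,j)$ *accurate* if $|\psi(s)-\psi(s^{j\to b(s,j)})|\le\eta\sqrt d$.

Let $X$ be the set of states with at least $m$ accurate coordinates. For each $s\in X$ choose a set $J$ of $m$ of them. Label $s$ by its tail and by the partial state $\{(j,b(s,j)):j\in J\}$. There are at most $|\mathcal D|q^{(\rho(\beta)+\rho(\varepsilon))d}$ labels.

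Two states with the same label agree on $J$, because $J$ lies in the support of their common tail. By (8), they have the same predicted differences. By accuracy, their true differences therefore satisfy (9). Lemma 5 shows that they differ in at most $\varepsilon d$ coordinates, so at most $q^{\rho(\varepsilon)d}$ states share a label. By (7), for large $d$,

$$|X|\le q^{(\delta+\rho(\beta)+2\rho(\varepsilon))d}\le\varepsilon|\mathcal S|.$$

The number of accurate pairs is thus at most $d|X|+m|\mathcal S|\le2\varepsilon d|\mathcal S|$. By Lemma 4, at least $2\varepsilon d|\mathcal S|$ free pairs are inaccurate. Hence $|\psi(s)-\psi(s')|>\eta\sqrt d$ on at least a fraction $2\varepsilon/q$ of the $d(q-1)|\mathcal S|$ ordered adjacent pairs. With Lemma 2, this proves (a).

Both ends of a uniformly chosen adjacent pair are uniform on $\mathcal S$, so

$$4\,\mathbb E\psi^2\ge\mathbb E(\psi(s)-\psi(s'))^2\ge2\varepsilon\eta^2d/q .$$

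Dividing by $\mathrm{Var}(f)=O(d^2)$ proves (b). □

Part (a) concerns the quantity a planner needs when it considers changing the mode of one vehicle. For a constant fraction of such changes, the error in the predicted effect is of the same order as a typical effect.

### 5.4 Attaining the Floor

**Theorem 3.** *For every pairwise uncertainty with $W\ne0$ and every integer $4\le r\le d/2$, some outcome of the construction in Section 4 satisfies*

$$\big(\mathbb E(f-F)^2\big)^{1/2}\le72q^2(d/r)^2\|W\|.$$

*All its features have size at most $2r$.*

*Proof.* Fix a state $s$. Expanding $\prod_i\big(\nu_i+(e^{h_{is_i}}-\nu_i)\big)$ and taking expectations gives

$$Z(s):=\sum_{g\subseteq s}\mu(g)=\mathbb Ee^{h^\top s}=e^{s^\top\Lambda s/2}=e^{\lambda f(s)+\sigma^2d/2}.$$

The same expansion, together with $1-\nu_ie^{-h_{is_i}}\le h_{is_i}-\min_ah_{ia}\le\sum_a|h_{ia}|$, gives

$$\sum_{g\subseteq s}|g|\,\mu(g)=\mathbb E\Big[e^{h^\top s}\sum_i\big(1-\nu_ie^{-h_{is_i}}\big)\Big]\le\mathbb E\big[e^{h^\top s}\|h\|_1\big]=Z(s)\,\mathbb E\|h+\Lambda s\|_1 .$$

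The last equality holds because weighting $N(0,\Lambda)$ by $e^{h^\top s}/Z(s)$ shifts its mean to $\Lambda s$. Moreover,

$$\mathbb E\|h+\Lambda s\|_1\le qd\sigma+\sqrt{qd}\cdot2\sigma^2\sqrt d\le3qd\sigma=r/2 .$$

By Markov's inequality, $Z_r(s)=\sum_{g\in\mathcal G,\,g\subseteq s}\mu(g)$ lies between $Z(s)/2$ and $Z(s)$.

For positive numbers $a_g$, the variable $\max_g(\ln a_g+\gamma_g)$ is distributed as $\ln\sum_ga_g+\gamma$, with $\gamma$ standard Gumbel [12]. Hence $V(s)=\max_{g\in\mathcal G,\,g\subseteq s}v(g)$ is distributed as

$$\lambda f(s)+\ln\big(Z_r(s)/Z(s)\big)+\gamma .$$

The middle term lies in $[-\ln2,0]$, and $\gamma$ has mean $0.577\ldots$ and variance $\pi^2/6$. So $V(s)-\lambda f(s)$ has second moment below 2 for every $s$. Fix an outcome of the $\gamma_g$ for which its mean square over $s$ is at most 2.

We have $|\lambda f(s)|\le\lambda\|W\|d/2\le K$. Clipping $V(s)$ to $[-K,K]$ therefore does not increase the error, and rounding adds at most $1/2$. Both operations are monotone, so they commute with the maximum. By (5), the root mean square of $f-F$ is at most $(\sqrt2+\frac12)/\lambda<2/\lambda$, which is the stated bound. □

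**Corollary 1.** *For $q\ge3$ and $0<\delta<c_q$, a random pairwise uncertainty satisfies $\mathcal E(|\mathcal S|^\delta)=\Theta(1/d)$ with high probability.*

*Proof.* The lower bound is Theorem 2. For the upper bound, choose $0<\alpha\le1/4$ with $\rho(2\alpha)\le\delta$ and put $r=\lfloor\alpha d\rfloor$. The construction has at most $|\mathcal S|^\delta$ features. By Theorem 3 and Lemma 2, its relative error is $O(d^3/r^4)=O(1/d)$. □

For $q=100$, raising the budget from $|\mathcal S|^{0.01}$ to $|\mathcal S|^{0.97}$ features thus improves the best error by at most a constant factor. Theorem 3 is an existence result, and we do not claim that the discovery rule finds this representation.

### 5.5 Sample Complexity

**Corollary 2.** *Let $q\ge3$ and $0<\delta<c_q$. With high probability, a random pairwise uncertainty has both of the following properties.*

*(a) On every trajectory, and for all thresholds and step sizes, iFDD-SGD has relative error $\Omega(1/d)$ throughout its first $|\mathcal S|^\delta$ steps.*

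*(b) Given $T\ge4q^2$ independent uniform states and their Bernoulli observations, averaged SGD on the ordinary pair conjunctions has expected relative error $O(d^2/\sqrt T)$.*

*Proof.* (a) At most $d$ features are active in a state, and iFDD adds only conjunctions of two active features. After $T\le|\mathcal S|^\delta$ steps there are at most $qd+Td^2$ features. Apply Theorem 2 with an exponent between $\delta$ and $c_q$.

(b) The vector $\phi(s)$ of pair conjunctions has $\|\phi(s)\|^2=M$, and $p=\phi^\top\theta^*$ with $\|\theta^*\|^2\le q^2/M$. Start from $\theta^0=0$ and use the update $\theta^{l+1}=\theta^l+\alpha(\zeta-\phi^\top\theta^l)\phi$ of [15], with $\alpha M=2q/\sqrt T\le1$. Let $e_l$ be the expected mean squared error at step $l$. The noise has variance at most $1/4$, so

$$\mathbb E\|\theta^{l+1}-\theta^*\|^2\le\mathbb E\|\theta^l-\theta^*\|^2-2\alpha e_l+\alpha^2M\big(e_l+\tfrac14\big).$$

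Summing gives $\frac1T\sum_{l<T}e_l\le q^2/(\alpha MT)+\alpha M/4=q/\sqrt T$. By convexity, the averaged iterate satisfies the same bound. Finally, $\mathrm{Var}(p)=\Theta(d^{-2})$ by Lemma 2. □

The conclusion of (a) persists if iFDD is given all the pair features at the start, so the separation is due to the activation rule.

## 6 Case Studies

We examine three changes to the setting: sparse interaction graphs, binary variables, and overlapping active features. The first and third use the following lemma.

**Lemma 6.** *Let $p$ be generic and $\{i,j\}\in G$. If $f(s)=u(s_{-j})+v(s_{-i})$ on a set $X\subseteq\mathcal S$, for some functions $u$ and $v$, then $|X|\le2|\mathcal S|/q$.*

*Proof.* Fix the other coordinates, and regard the states of $X$ as edges of a bipartite graph between the values of $s_i$ and the values of $s_j$. The alternating sum of $f$ around a cycle would vanish. The two atoms of any one edge occur together in only one state of the cycle, contradicting (G). So the graph is a forest, and it has fewer than $2q$ of the $q^2$ possible edges. □

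### 6.1 Sparse Interaction Graphs

**Proposition 1.** *If $G$ is connected, $p$ is generic and $p\in\mathrm{span}(\mathcal D)$, then $|\mathcal D|\ge(1-2^d/q)|\mathcal S|$.*

*Proof.* A state that is not itself a feature has at least two active features. By Lemma 1 it satisfies $f(s)=F(s_I)+F(s_J)$, where $s_I,s_J$ are its restrictions to the two sides of some nontrivial bipartition of the coordinates. There are fewer than $2^{d-1}$ bipartitions, and each is crossed by an edge of $G$. Apply Lemma 6 to each. □

For three vehicles in a communication chain on a $10\times10$ grid, 20,000 ordinary conjunctions are exact. Under sparse activation, a generic model needs at least 920,000 features for its $10^6$ states.

### 6.2 Binary State Variables

Theorem 1 needs some restriction on $q$.

**Proposition 2.** *For $q=2$, one representation with $O(|\mathcal S|^{2/3})$ features spans every pairwise uncertainty.*

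*Proof.* Split the coordinates into groups $I_1,I_2,I_3$ of size at most $\lceil d/3\rceil$, with indices taken modulo 3. Let $C_t$ consist of the atoms $(i,1)$ for $i\in I_t$ and $(i,2)$ for $i\in I_{t+1}$. These three sets partition the atoms. Take all nonempty subsets of each $C_t$ as features, at most $3\cdot4^{\lceil d/3\rceil}$ in total.

The active features of $s$ are the nonempty sets $s\cap C_t$, and $s\cap C_t$ determines $s$ on $I_t\cup I_{t+1}$. Every pair of coordinates lies in one such union, so $f(s)=\sum_tf_t(s\cap C_t)$ for suitable functions $f_t$. The weights $f_t(g)-f_t(\emptyset)$ for $g\subseteq C_t$ represent $f$ up to a constant. □

### 6.3 Overlapping Activation

Consider the rule that activates a feature contained in the state whenever at least one of its atoms is still uncovered. It also activates at most $d$ features.

**Proposition 3.** *Under this rule, an exact representation of a generic pairwise uncertainty on the complete graph has at least $(1-2d^3/q)|\mathcal S|$ features.*

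*Proof.* Let $s$ be a state that is not a feature. Suppose it has $\kappa$ active features, the last being $g$. Choose a coordinate $j$ first covered by $g$, and a coordinate $i$ outside the support of $g$.

The feature $g$ is the first in the list that contains $(j,s_j)$ and lies in $s$. It is therefore also the first such feature that lies in $s_{-i}$. Before $g$ is reached, the scans of $s$ and $s_{-j}$ activate the same features. So the other active features of $s$ are the first $\kappa-1$ features activated on $s_{-j}$.

For each of the fewer than $d^3$ triples $(i,j,\kappa)$, the corresponding states thus satisfy the hypothesis of Lemma 6. □

A rule that switches off a feature only when a strict superset is active escapes these bounds. With all pair features it represents every pairwise uncertainty, at the price of $\binom d2$ active features per state.

## 7 Conclusion

We studied the size of iFDD representations for transition uncertainties with pairwise dependencies. For $q\ge7$, sparse activation raises the cost of exact representation from quadratic in $d$ to essentially the whole lookup table. For $q\ge3$, the best relative error is of order $1/d$ at every size $|\mathcal S|^\delta$ with $0<\delta<c_q$. These results concern models with many overlapping interactions, and the constant in Theorem 2 is very small, so they do not conflict with the experiments of [15]. The exact exponent for $2\le q\le6$ remains open, as does the best error for $c_q\le\delta<1$.

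## References

[1] N. Alon, B. Bukh, and B. Sudakov. Discrete Kakeya-type problems and small bases. *Israel Journal of Mathematics*, 174, 2009.

[2] K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97, 1986.

[3] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

[4] A. Borodin, A. Razborov, and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 3, 1993.

[5] S. Dasgupta and C. Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.

[6] P. Erdős and D. J. Newman. Bases for sets of integers. *Journal of Number Theory*, 9, 1977.

[7] A. Geramifard, C. Dann, R. H. Klein, W. Dabney, and J. P. How. RLPy: A value-function-based reinforcement learning framework for education and research. *Journal of Machine Learning Research*, 16, 2015.

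[8] A. Geramifard, F. Doshi, J. Redding, N. Roy, and J. P. How. Online discovery of feature dependencies. In *ICML*, 2011.

[9] A. Geramifard, T. J. Walsh, N. Roy, and J. P. How. Batch-iFDD for representation expansion in large MDPs. In *UAI*, 2013.

[10] C. Guestrin, D. Koller, R. Parr, and S. Venkataraman. Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research*, 19, 2003.

[11] S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. In *STOC*, 2020.

[12] C. J. Maddison, D. Tarlow, and T. Minka. A* sampling. In *NIPS*, 2014.

[13] R. O'Donnell and K. Wimmer. Approximation by DNF: Examples and counterexamples. In *ICALP*, 2007.

[14] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

[15] N. K. Ure, A. Geramifard, G. Chowdhary, and J. P. How. Adaptive planning for Markov decision processes with uncertain transition models via incremental feature dependency discovery. In *ECML PKDD*, 2012.

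[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
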